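\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath}
\def\rf{\par\noindent\hangindent\parindent}
\newcommand{\sect}[1]{\bigskip\noindent{\bf #1}\par\nopagebreak\medskip\noindent}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\hL}{\widehat{L}}
\newcommand{\hPsi}{\widehat{\Psi}}

\begin{document}

\noindent{\Large\bf The minimum coverage probability of model averaged tail area confidence intervals in nearly saturated regressions}

\bigskip

\noindent\textit{Key words and phrases:} Confidence coefficient; information criteria; least favourable configuration; MATA confidence interval; orthogonal design.

\bigskip

\noindent\textit{MSC 2020:} Primary 62F25; secondary 62J05

\bigskip
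\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textit{Abstract:} The model averaged tail area (MATA) confidence interval is meant to allow for uncertainty about which variables belong in a normal linear regression. Kabaila, 2017, bounded its minimum coverage probability from above by that of an interval averaged over two models only. This bound gives no warning when the design is orthogonal, or when the number $p$ of regression parameters is very close to the sample size $n$. We ask what the minimum coverage probability really is in these cases. We average over all subsets of a set of variables whose size is of order $n$, using weights from an information criterion with penalty $d$ per parameter, where $1\le d=o(n)$. For orthogonal designs we find the limit of the minimum coverage probability exactly. It is nominal if and only if $(n-p)d/n\to\infty$. It is 0 if and only if $(n-p)d/n\to0$, and we then find the rate and its constant. For fixed $n-p$, the rate is $n^{-1/4}$ for AIC weights and $(n\ln n)^{-1/4}$ for BIC weights, although the two-model bound converges to the nominal coverage. The convergence to 0 extends to designs satisfying a weak sparse eigenvalue condition, which holds with probability approaching 1 for independent standard normal regressors.

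\sect{1. INTRODUCTION}
A confidence interval computed from a selected regression model takes no account of the selection. Turek \& Fletcher (2012) proposed instead to average, across the candidate models, the tail areas that define the usual $t$ intervals. The result is the model averaged tail area (MATA) interval. Their model weights come from AIC, BIC or the corrected criterion $\text{AIC}_c$. The first thing to know about such an interval is its {\sl confidence coefficient}, the infimum of its coverage probability over the parameter space.

For two nested models, Kabaila, Welsh \& Abeysekera (2016) found an exact expression for the coverage probability. Kabaila (2017) considered averaging over all subsets of a given set of variables. He proved that the confidence coefficient is at most that of the interval averaged over the full model and one submodel. The resulting bound is governed by $|\rho|_{\max}$, the largest absolute correlation between the estimator of the parameter of interest and the estimator of a coefficient that may be deleted. He also proved that, when $n-p$ is fixed and $n\to\infty$, the BIC weight on the single submodel vanishes uniformly (his Theorem 4). The two-model interval then has the coverage of the full model interval in the limit. Accordingly, his advice against BIC weights is confined to designs with $|\rho|_{\max}$ fairly large and $p/n$ away from 1.

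We ask what happens to the all-subsets interval in the cases that this advice leaves out. Is it safe near saturation, or when $|\rho|_{\max}=0$?

Suppose that the number of variables that may be deleted is of order $n$, and that the criterion charges $d$ per parameter, where $1\le d=o(n)$. Thus $d=2$ for AIC and $d=\ln n$ for BIC. The answer turns on
\[
\mu_n=(n-p)\,d/n .
\]
If $\mu_n\to0$ then the two-model bound converges to the nominal coverage $1-\alpha$ for every design (Proposition 1). Yet, for orthogonal designs, this same condition is necessary and sufficient for the confidence coefficient of the all-subsets interval to converge to 0. More precisely, we prove the following for orthogonal designs.
\begin{itemize}
\item If $\mu_n\to\infty$ then the confidence coefficient converges to $1-\alpha$. If $\mu_n$ has a finite positive limit then its limit points lie strictly between 0 and $1-\alpha$, and are given by a minimization over two real variables (Theorem 1). For BIC, the transition takes place when $n-p$ is of order $n/\ln n$.
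\item If $\mu_n\to0$ then we obtain an explicit asymptotic equivalent of the confidence coefficient (Theorem 2).
\item The failure can occur when every candidate model is correct. If $n-p$ and the number of compulsory variables are fixed, the coverage probability for BIC weights then converges to $(1-\alpha)P(\chi^2_{n-p}>1)$ (Theorem 3).
\item For $\text{AIC}_c$ weights, which need $n-p\ge3$, the confidence coefficient is bounded away from 0 (Theorem 4).
\end{itemize}
Theorem 5 shows that convergence to 0 when $\mu_n\to0$ does not require orthogonality. A weak sparse eigenvalue condition is enough.

The cause of the failure is easily described. Near saturation, any one variable is unlikely to be deleted. Among many variables, however, some have estimates very close to zero. Deleting these adds many degrees of freedom to the residual sum of squares and hardly changes its value, so the error variance is badly underestimated.

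That selection biases the variance estimate downwards is well known; see Freedman (1983) and Foster \& Stine (2006). Hong, Kuffner \& Martin (2018) give a condition under which an overfitted model selected by an information criterion has a smaller variance estimate than the true model. Baraud, Giraud \& Huet (2009) analyse overfitting by AIC and BIC in all-subsets selection. These papers do not evaluate the confidence coefficient of a model averaged interval. For selection between two nested models, Kabaila \& Mainzer (2017) found numerically that serious undercoverage is due mainly to choosing a wrong model, and that there is almost no undercoverage at zero correlation. As far as we know, the published results on the confidence coefficient of the all-subsets MATA interval are upper bounds. To evaluate it, one must minimize over a parameter whose dimension grows with $n$. We do this by a comparison argument (Lemma 2), which shows that, for orthogonal designs, it is asymptotically least favourable to make some coefficients zero and the rest infinite.

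\sect{2. THE MATA INTERVAL AND THE TWO-MODEL BOUND}
Let $\by\sim N(\bX\bbeta,\sigma^2\boldsymbol I)$, where $\bX$ is a known $n\times p$ matrix of rank $p$, and $\bbeta$ and $\sigma>0$ are unknown. Put $m=n-p\ge1$. The first $q\ge1$ variables are in every model. We call the other $k=p-q\ge1$ indices {\sl optional}. The parameter of interest is $\theta=\ba^\top\bbeta$, where $\ba\ne\boldsymbol0$ and $a_i=0$ for every optional $i$.

For a set $K$ of optional indices, model $K$ imposes $\beta_i=0$ for $i\in K$. Let $R_K$ be its residual sum of squares, $\nu_K=m+|K|$ and $S_K^2=R_K/\nu_K$. Let $\hth_K$ be its least squares estimator of $\theta$, with variance $\sigma^2v(K)$. The full model estimators are $\hth=\hth_\varnothing$ and $\widehat\beta_i$. Except in Theorem 4, the model weights, which sum to 1, are
\begin{equation}\label{w}
w_K\propto e^{d|K|/2}R_K^{-n/2}.
\end{equation}
Fix $\alpha\in(0,1)$ and let $G_\nu$ be the $t_\nu$ cdf. The MATA interval is
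\[
I=\{x:\alpha/2\le h(x)\le1-\alpha/2\},\qquad
h(x)=\sum_Kw_K\,G_{\nu_K}\!\left(\frac{\hth_K-x}{S_K\,v(K)^{1/2}}\right).
\]
Its confidence coefficient is $c_n=\inf_{\bbeta,\sigma}P(\theta\in I)$. We write $\Phi$ and $\phi$ for the $N(0,1)$ cdf and pdf, and $z=\Phi^{-1}(1-\alpha/2)$.

For a set $J$ of optional indices, let $I_J$ be the interval obtained by averaging over $K\subseteq J$ only. Then, for every $\bbeta$ and $\sigma$,
\begin{equation}\label{restrict}
c_n\le P(\theta\in I_J).
\end{equation}
This is the content of Theorem 2 of Kabaila (2017). It is proved by letting the optional coefficients outside $J$ tend to infinity, so that the weights of the models $K\not\subseteq J$ vanish. Taking $J=\varnothing$ gives $c_n\le1-\alpha$. His two-model bound, which we denote by $B_n$, is the confidence coefficient of $I_{\{i\}}$ for an optional $i$ that maximizes $|\text{corr}(\hth,\widehat\beta_i)|$.

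We call the design {\sl orthogonal} if $\hth,\widehat\beta_{q+1},\dots,\widehat\beta_p$ are uncorrelated. This is so whenever $\bX$ has orthogonal columns, as in a two-level factorial experiment. All of $p,q,d,\ba$ and $\bX$ may depend on $n$. Define
\[
N=n/d,\qquad \mu_n=m/N,\qquad \kappa_n=k/N .
\]

\noindent\underbar{Assumption A} \ The penalty $d=d_n$ satisfies $d_n\ge1$, $d_n/n\to0$ and $d_n\to d_\infty\in[1,\infty]$.

\medskip

\noindent\underbar{Assumption B} \ $\liminf\kappa_n>0$.

\medskip

\noindent Convergence of $d_n$ can always be arranged by passing to a subsequence. Given Assumption A, Assumption B holds whenever $k/n$ is bounded away from 0. The following result, like all those below, is proved in the appendix.

\medskip

\noindent{\bf Proposition 1.} {\sl Suppose that Assumption A holds. If $\mu_n\to0$, or if the designs are orthogonal, then $B_n\to1-\alpha$.}

\sect{3. TWO PRELIMINARY RESULTS FOR ORTHOGONAL DESIGNS}
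By rescaling, we take $\sigma=1$ and $v(\varnothing)=1$ from now on. Put
\[
Q=R_\varnothing\sim\chi^2_m,\quad \hmu=Q/N,\quad
Z_i=\widehat\beta_i/\text{sd}(\widehat\beta_i)\sim N(\gamma_i,1),\quad W_i=Z_i^2 .
\]
It is convenient to regard $K$ as a random model which, given $\by$, is drawn according to the weights. We then write $S=S_K$.

In this section the design is orthogonal, and sums over $i$ run over the optional indices. We have $\hth_K=\hth$, $v(K)=1$ and $R_K=Q+\sum_{i\in K}W_i$. Moreover $\hth$, $Q$ and the $W_i$ are independent. Hence $I=[\hth-\Delta,\hth+\Delta]$, where
\begin{equation}\label{Delta}
\sum_Kw_K\,G_{\nu_K}(-\Delta/S_K)=\alpha/2,\qquad\text{and}\qquad
P(\theta\in I)=E\{2\Phi(\Delta)-1\}.
\end{equation}
The problem is therefore to find how small $S$ can be. For $x\ge0$ define
\[
\omega_d(x)=\frac1{1+e^{d(x-1)/2}},\qquad
\psi_d(x)=\int_x^\infty\omega_d(t)\,dt=\frac2d\ln\big(1+e^{d(1-x)/2}\big).
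\]
Let $\omega_\infty$ be the indicator of $[0,1]$ and $\psi_\infty(x)=\max(1-x,0)$. For $W\sim\chi^2_1$ and $u>0$, define
\[
F_d(u)=E\,\omega_d(W/u),\quad H_d(u)=E\{W\omega_d(W/u)\},\quad L_d(u)=E\,\psi_d(W/u).
\]
We omit the subscript when $d=d_n$. Also put
\[
\hL(u)=N^{-1}\sum_i\psi(W_i/u),\qquad \hPsi(u)=\ln u+\hmu/u-\hL(u).
\]

The first lemma reduces the $2^k$ weights to a distribution on the real line. The device of conditioning on a variance parameter is borrowed from Bayesian model averaging for orthogonal designs; see Clyde, DeSimone \& Parmigiani (1996) and Papaspiliopoulos \& Rossell (2017).

\medskip

\noindent{\bf Lemma 1.} {\sl Let $U=dR_K/T$, where $T\sim\chi^2_n$ is independent of $(\by,K)$.
\begin{enumerate}
\item[(a)] Given $\by$ and $U$, the events $\{i\in K\}$ are independent, with probabilities $\omega(W_i/U)$.
\item[(b)] With probability $1-O(1/n)$, uniformly in the parameters, $1/2\le T/n\le2$ and $\hPsi(U)\le\min_u\hPsi(u)+n^{-1/2}$.
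\end{enumerate}}

The second lemma compares an arbitrary parameter value with one at which the optional coefficients are zero. Define $\bar L(u)=E\hL(u)$ and
\[
\bar F(u)=N^{-1}\sum_iE\,\omega(W_i/u),\qquad
\bar H(u)=N^{-1}\sum_iE\{W_i\,\omega(W_i/u)\}.
\]

\noindent{\bf Lemma 2.} {\sl Let $\eta(u)=\bar H(u)/H(u)$. For all values of the $\gamma_i$ and all $u,u'>0$,
\begin{enumerate}
\item[(a)] $\bar L(u')-\bar L(u)\ge\eta(u)\{L(u')-L(u)\}$ and $\bar L(u)\le\eta(u)L(u)$;
\item[(b)] $\bar F(u)\le\min\{\eta(u),\kappa_n\}\,F(u)$.
\end{enumerate}}

\noindent To interpret this, suppose that $u$ minimizes $\ln u+\mu_n/u-\bar L(u)$, and replace the optional coefficients by $\eta(u)N$ zero coefficients. By (a), $u$ is still a {\sl global} minimizer. This matters because there can be several local minima. By (b), at least as many variables are deleted, so the variance estimate is no larger.

\sect{4. THE CONFIDENCE COEFFICIENT FOR ORTHOGONAL DESIGNS}
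For $0<\mu<\infty$ and $0<\kappa\le\infty$, let $\Psi_\eta(u)=\ln u+\mu/u-\eta L_{d_\infty}(u)$ and define $s=s(d_\infty,\mu,\kappa)\ge0$ by
\begin{equation}\label{s}
s^2=\inf\left\{\frac{u}{\mu+\eta F_{d_\infty}(u)}:\ 0\le\eta\le\kappa,\ \eta<\infty,\ u\text{ minimizes }\Psi_\eta\text{ on }(0,\infty)\right\}.
\end{equation}

\noindent{\bf Theorem 1.} {\sl Suppose that the designs are orthogonal and that Assumption A holds.
\begin{enumerate}
\item[(a)] If $\mu_n\to\mu\in(0,\infty)$ and $\kappa_n\to\kappa\in(0,\infty]$ then $0<s<1$ and $c_n\to2\Phi(zs)-1$.
\item[(b)] If $\mu_n\to\infty$ then $c_n\to1-\alpha$.
\end{enumerate}}

For the remaining case, put $\ell_n=\ln(1/\mu_n)$ and $f=\phi(0)\int_{-\infty}^\infty\omega_{d_\infty}(x^2)\,dx$. The next result allows $m$ to be fixed or to diverge.

\medskip

\noindent{\bf Theorem 2.} {\sl Suppose that the designs are orthogonal, that Assumptions A and B hold and that $\mu_n\to0$. Then
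\begin{equation}\label{rate}
c_n=\{1+o(1)\}\;z\left(\frac{2}{\pi f\min(\kappa_n,\ell_n)}\right)^{1/2}
\left(\frac dn\right)^{1/4}E\big(Q^{1/4}\big),
\end{equation}
where $E(Q^{1/4})=2^{1/4}\,\Gamma(m/2+1/4)/\Gamma(m/2)$. If $d_\infty<\infty$ then the same formula holds for the coverage probability when all optional coefficients are zero.}

\medskip

The right-hand side of \eqref{rate} is $O(\mu_n^{1/4})$. Applying Theorems 1 and 2 along subsequences therefore gives the following.

\medskip

\noindent{\bf Corollary 1.} {\sl For orthogonal designs, under Assumptions A and B, $c_n\to0$ if and only if $\mu_n\to0$, and $c_n\to1-\alpha$ if and only if $\mu_n\to\infty$.}

\medskip

\noindent In this setting AIC weights are never asymptotically valid, since $\mu_n\le2$. BIC weights are asymptotically valid exactly when $(n-p)\ln n/n\to\infty$. This positive result relies on orthogonality. Theorem 3(a) of Kabaila (2017) shows that it fails for fixed $p$ and a nonzero limiting correlation.

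The term $\ell_n$ appears in \eqref{rate} because, when there are many more than $N\ell_n$ zero coefficients, the weights jump to models that delete nearly all of them. When $m$ and $q$ are fixed and all optional coefficients are zero, the BIC penalty lies exactly at this jump.

\medskip

\noindent{\bf Theorem 3.} {\sl Suppose that the designs are orthogonal, $m$ and $q$ are fixed, all optional coefficients are zero, and $d=\ln n+b$ for a fixed real $b$. Then
\[
P(\theta\in I)\to(1-\alpha)\,P\big(\chi^2_m>e^{-b}\big).
\]}

\noindent Here each of the $2^k$ tail areas being averaged is exactly uniformly distributed. The undercoverage is due entirely to the dependence of the weights on the data, together with the averaging.

For $m\ge3$, the criterion $\text{AIC}_c$ of Hurvich \& Tsai (1989) gives the weights
\begin{equation}\label{aicc}
w_K\propto R_K^{-n/2}\exp\{-n(n-1)/(\nu_K-2)\}.
\end{equation}

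\noindent{\bf Theorem 4.} {\sl For the weights \eqref{aicc}, there is a constant $c_0>0$, depending only on $\alpha$, such that $c_n\ge c_0$ for every orthogonal design with $m\ge3$.}

\medskip

\noindent The constant supplied by the proof is very small. The theorem rules out convergence to 0, but does not show that the coverage is adequate.

\sect{5. NUMERICAL ILLUSTRATIONS}
Take $1-\alpha=0.95$ and orthogonal designs. The numbers below are rounded values of the limiting formulas, and we make no claim about their accuracy for a particular $n$. In every case $B_n\to0.95$.

First consider BIC weights with $k/n$ bounded away from 0, so that $d_\infty=\kappa=\infty$. Then $F_\infty$ and $H_\infty$ are the $\chi^2_1$ and $\chi^2_3$ cdfs. A stationary point of $\Psi_\eta$ solves $\eta=(u-\mu)/H_\infty(u)$. The right-hand side is strictly increasing when $\mu$ exceeds $\max_u\{u-H_\infty(u)/H_\infty'(u)\}$. This maximum is attained at $u=1$ and is less than $0.18$. So, for $\mu\ge0.18$, \eqref{s} becomes
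\[
s^{-2}=1+\max_{u\ge\mu}\Big(1-\frac\mu u\Big)\Big(\frac{F_\infty(u)}{H_\infty(u)}-1\Big).
\]
This gives the following values.
\begin{center}
\begin{tabular}{l|ccccc}
$\lim\,(n-p)\ln n/n$ & 0.25 & 0.5 & 1 & 2 & $\infty$\\ \hline
$\lim c_n$ & 0.69 & 0.81 & 0.89 & 0.93 & 0.95
\end{tabular}
\end{center}

Next let $m$ and $q$ be fixed. We have $f\approx0.726$ for AIC and $f=(2/\pi)^{1/2}$ for BIC. The leading term in \eqref{rate} is then
\[
1.54\,E(Q^{1/4})\,n^{-1/4}\ \text{ for AIC},\qquad
1.75\,E(Q^{1/4})\,(n\ln n)^{-1/4}\ \text{ for BIC}.
\]
When all of the models are correct, the limiting coverage probability for BIC is 0.30 if $m=1$ and 0.58 if $m=2$.

\sect{6. LARGE SAMPLE RESULTS FOR CORRELATED DESIGNS}
For a general design the estimators $\hth_K$ differ. Their spread might keep the interval wide, and preserve its coverage, even when the variance estimates are too small. We show that it does not, under the following condition. Suppose that $\mu_n\to0$.

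\medskip

\noindent\underbar{Condition C} \ There is a set $J$ of $\lceil N/\ell_n\rceil$ optional indices such that, for every $K\subseteq J$ with $|K|=\lceil m\ell_n^2\rceil$, the correlation matrix of $(\widehat\beta_i:i\in K)$ has smallest eigenvalue at least $\mu_n\ell_n^7$.

\medskip

\noindent This condition does not involve $\ba$. Since $\mu_n\ell_n^7\to0$, under Assumption B it holds for large $n$ whenever the smallest eigenvalue of the correlation matrix of $(\widehat\beta_{q+1},\dots,\widehat\beta_p)$ is bounded away from 0.

\medskip

\noindent{\bf Theorem 5.} {\sl Suppose that Assumptions A and B hold and that $\mu_n\to0$.
\begin{enumerate}
\item[(a)] If Condition C holds for all large $n$ then $c_n\to0$.
\item[(b)] Suppose that the first $q$ columns of $\bX$ are nonrandom and that its other entries are independent $N(0,1)$ variables. Then Condition C holds with probability approaching 1. Consequently $c_n$, computed conditionally on $\bX$, converges to 0 in probability.
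\end{enumerate}}

\sect{7. CONCLUSION}
The gap between the two-model bound and the confidence coefficient of the all-subsets MATA interval can approach $1-\alpha$, the largest value possible. Under Assumptions A and B, this happens whenever $(n-p)d/n\to0$ and the design satisfies Condition C. The advice against BIC weights should therefore be extended to such nearly saturated regressions, whatever the value of $|\rho|_{\max}$, and there it applies to AIC weights too. For orthogonal designs, Theorems 1 and 2 give the asymptotic confidence coefficient exactly. We have not found its exact behaviour for correlated designs or for $\text{AIC}_c$ weights.

\bigskip

\noindent{\bf BIBLIOGRAPHY}

\medskip

\rf Baraud, Y., Giraud, C. \& Huet, S. (2009). Gaussian model selection with an unknown variance. {\it Annals of Statistics}, 37, 630--672.

\rf Clyde, M., DeSimone, H. \& Parmigiani, G. (1996). Prediction via orthogonalized model mixing. {\it Journal of the American Statistical Association}, 91, 1197--1208.

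\rf Davidson, K.R. \& Szarek, S.J. (2001). Local operator theory, random matrices and Banach spaces. In {\it Handbook of the Geometry of Banach Spaces, Volume 1}, pp.~317--366. North-Holland, Amsterdam.

\rf Foster, D.P. \& Stine, R.A. (2006). Honest confidence intervals for the error variance in stepwise regression. Manuscript, University of Pennsylvania.

\rf Freedman, D.A. (1983). A note on screening regression equations. {\it The American Statistician}, 37, 152--155.

\rf Hong, L., Kuffner, T.A. \& Martin, R. (2018). On overfitting and post-selection uncertainty assessments. {\it Biometrika}, 105, 221--224.

\rf Hurvich, C.M. \& Tsai, C.-L. (1989). Regression and time series model selection in small samples. {\it Biometrika}, 76, 297--307.

\rf Kabaila, P. (2017). Upper bounds on the minimum coverage probability of model averaged tail area confidence intervals in regression. arXiv:1702.05189.

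\rf Kabaila, P. \& Mainzer, R. (2017). Two sources of poor coverage of confidence intervals after model selection. arXiv:1711.01739.

\rf Kabaila, P., Welsh, A.H. \& Abeysekera, W. (2016). Model-averaged confidence intervals. {\it Scandinavian Journal of Statistics}, 43, 35--48.

\rf Papaspiliopoulos, O. \& Rossell, D. (2017). Bayesian block-diagonal variable selection and model averaging. {\it Biometrika}, 104, 343--359.

\rf Turek, D. \& Fletcher, D. (2012). Model-averaged Wald confidence intervals. {\it Computational Statistics and Data Analysis}, 56, 2809--2815.

\bigskip

\noindent{\bf APPENDIX}

\sect{Conventions and elementary facts}
Unless parameter values are specified, limits are taken along an arbitrary sequence of them. The letter $C$ denotes constants that do not depend on $n$. However $m$ varies, $m/Q=O_p(1)$ and each positive moment of $Q/m$ is bounded.

For $x>0$ we have $\Phi(-x)\le G_\nu(-x)\le\min(1,1/x)$. For orthogonal designs, \eqref{Delta} therefore gives
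\begin{equation}\label{dom}
\min(\Delta,1)\le(2/\alpha)\,E\{\min(S,1)\mid\by\}.
\end{equation}
If an event has probability approaching 1, then its conditional probability given $\by$ converges to 1 in probability. So \eqref{Delta} also shows that, for positive functions $s_n$ of the data,
\begin{equation}\label{transfer}
S\ge\{1+o_p(1)\}s_n\quad\text{implies}\quad\Delta\ge\{1+o_p(1)\}zs_n .
\end{equation}
Since $G_\nu\to\Phi$ uniformly, \eqref{transfer} holds with both inequalities reversed provided that $\nu_K\to\infty$ in probability.

For $d\in[1,\infty]$ we have $\omega_d(x)\le\min(1,e^{(1-x)/2})$ and $1-x\le\psi_d(x)\le1+2/d$. Also
\begin{equation}\label{facts}
L_d'(u)=\frac{H_d(u)}{u^2}>0,\qquad L_d(u)\le Cu^{1/2},\qquad
\frac{F_d(u)}{u^{1/2}}=\int_{-\infty}^\infty\omega_d(x^2)\,\phi(xu^{1/2})\,dx .
\end{equation}
The last expression decreases in $u$. Under Assumption A, dominated convergence gives the following. First, $L\to L_{d_\infty}$ uniformly and $F\to F_{d_\infty}$ uniformly on compact sets. Second, $\sup_uF(u)/u^{1/2}\to f$, and $F(u_n)/u_n^{1/2}\to f$ whenever $u_n\to0$. Finally, put $\Lambda(x)=\ln x+1/x-1$. This function decreases to 0 on $(0,1]$ and increases on $[1,\infty)$.

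\sect{Proof of Proposition 1}
Suppose that $\mu_n\to0$. For the interval $I_{\{i\}}$, the weight on the submodel is at most $e^{d/2}(1+W_i/Q)^{-n/2}$. This exceeds a given $\epsilon\in(0,1)$ only if
\[
W_i\le Q\big[\exp\{(d-2\ln\epsilon)/n\}-1\big]=O_p(\mu_n).
\]
Since $P(W_i\le x)\le x^{1/2}$ for every $\gamma_i$, this weight is $o_p(1)$. Thus $h(\theta)$ differs by $o_p(1)$ from the full model tail area, which is uniform on $(0,1)$. Hence $B_n\to1-\alpha$.

For orthogonal designs, we may pass to a subsequence along which $m$ is bounded or $m\to\infty$. In the first case $\mu_n\to0$. In the second, both variance estimates are at least $Q/(m+1)=1+o_p(1)$. The result follows from \eqref{transfer} and $B_n\le1-\alpha$.

\sect{Proof of Lemma 1}
The density of $\ln T$, at $T=t$, is proportional to $t^{n/2}e^{-t/2}$. By \eqref{w}, the density of $(K,\ln U)$ given $\by$ is therefore proportional to
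\[
e^{d|K|/2}u^{-n/2}e^{-dR_K/(2u)}=u^{-n/2}e^{-dQ/(2u)}\prod_{i\in K}e^{d(1-W_i/u)/2}.
\]
This proves (a). Summing over $K$ shows that the density of $\ln U$ given $\by$ is proportional to $\exp\{-n\hPsi(u)/2\}$.

Let $u^*$ minimize $\hPsi$. Since $\hPsi(u)-\ln u$ is decreasing, $\hPsi(u^*e^t)\le\hPsi(u^*)+t$ for $t\ge0$. So the normalizing constant is at least $(2/n)\exp\{-n\hPsi(u^*)/2\}$. The density is consequently at most $(n/2)\exp(-n^{1/2}/2)$ wherever $\hPsi(u)>\hPsi(u^*)+n^{-1/2}$.

By Chebyshev's inequality, $1/2\le T/n\le2$ with probability $1-O(1/n)$. On this event $NU=nR_K/T\in[x/2,2nx]$, where $x$ is the largest summand of $R_K=Q+\sum_{i\in K}W_i$. Given $\by$, there are at most $n$ possible values of $x$. So $\ln U$ lies in a set, determined by $\by$, of Lebesgue measure at most $n\ln(4n)$. Multiplying this by the density bound proves (b).

\sect{Proof of Lemma 2}
The sum of the densities of the $W_i$, divided by $N$, is the $\chi^2_1$ density multiplied by the nondecreasing function
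\[
g(w)=N^{-1}\sum_ie^{-\gamma_i^2/2}\cosh(\gamma_iw^{1/2}).
\]
Thus $\eta(u)$ is the mean of $g$ under the $\chi^2_1$ distribution reweighted by $w\,\omega(w/u)$. Now
\[
-\frac{\partial}{\partial w}\ln\omega(w/u)=\frac d{2u}\{1-\omega(w/u)\}
\]
decreases in $u$. These reweighted distributions therefore have monotone likelihood ratio, and $\eta(u)$ is nondecreasing. Also $\bar L'(u)=\bar H(u)/u^2=\eta(u)L'(u)$. Integrating from $u$ to $u'$, and from 0 to $u$, proves (a).

Similarly, $\bar F(u)/F(u)$ is the mean of $g$ under the $\chi^2_1$ distribution reweighted by $\omega(w/u)$. This distribution is stochastically smaller than the previous one. It is also stochastically smaller than the $\chi^2_1$ distribution, under which $g$ has mean $\kappa_n$. This proves (b).

\sect{A further lemma}
{\bf Lemma 3.} {\sl For orthogonal designs, under Assumption A, the following hold.
\begin{enumerate}
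\item[(a)] $U\ge\{1+o_p(1)\}\hmu$, \ $\sup_u|\hL(u)-\bar L(u)|/\{\bar L(u)+1\}=o_p(1)$ and
\begin{equation}\label{S}
S^{-2}=\{1+o_p(1)\}\,\frac{\mu_n+\bar F(U)+o_p(\mu_n^{1/2})}{U}.
\end{equation}
\item[(b)] There are constants $\delta_n\to0$ such that, with probability approaching 1, for all $u'>0$,
\begin{equation}\label{key}
\eta(U)\big\{(1-\delta_n)L(u')-(1+\delta_n)L(U)\big\}\le\ln\frac{u'}U+\frac\hmu{u'}-\frac\hmu U+3\delta_n .
\end{equation}
\item[(c)] For each $\epsilon>0$ there is a $u_0$ such that $P(U\ge u_0,\ S^2<1-\epsilon)\to0$.
\end{enumerate}}

\noindent\underbar{Proof of part (a)} \ The first claim follows from $NU/R_K=n/T=1+o_p(1)$.

Let $Y(u)$ be either $\sum_i\omega(W_i/u)$ or $\sum_i\psi(W_i/u)$, and let $\bar Y(u)=EY(u)$. Both $Y$ and $\bar Y$ are continuous and increase from 0, and $\text{var}\,Y(u)\le3\bar Y(u)$. Given $a>0$ and $\epsilon\in(0,1)$, form a grid from the points at which $\bar Y(u)+a=a(1+\epsilon)^l$, for $l=0,1,\dots$, together with $u=\infty$. By Chebyshev's inequality and summation of a geometric series, $|Y-\bar Y|\le\epsilon(\bar Y+a)$ at every grid point, except with probability at most $C/(\epsilon^3a)$. Monotonicity then gives $|Y-\bar Y|\le3\epsilon(\bar Y+a)$ everywhere. Hence
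\[
\sup_u|Y(u)-\bar Y(u)|/\{\bar Y(u)+a_n\}=o_p(1)\qquad\text{whenever }a_n\to\infty .
\]
For the sum of the $\psi$'s, the choice $a_n=N$ gives the second claim.

For the sum of the $\omega$'s, choose $a_n=N\mu_n^{1/2}=(mN)^{1/2}$. By Lemma 1(a), given $\by$ and $U$, the count $|K|$ has mean $Y(U)$ and variance at most $Y(U)$. Thus $|K|/N=\bar F(U)+o_p\{\bar F(U)+\mu_n^{1/2}\}$, and \eqref{S} follows.

\medskip

\noindent\underbar{Proof of part (b)} \ By Lemma 1(b) and part (a), we can choose $\delta_n\to0$ so that, with probability approaching 1, $\hPsi(U)\le\hPsi(u')+\delta_n$ for all $u'$ and $|\hL-\bar L|\le\delta_n(\bar L+1)$ everywhere. The right-hand side of \eqref{key} is then at least
\[
(1-\delta_n)\{\bar L(u')-\bar L(U)\}-2\delta_n\bar L(U).
\]
Now apply the two inequalities of Lemma 2(a).

\medskip

\noindent\underbar{Proof of part (c)} \ Let $0<\epsilon<1/10$. Choose $M\ge1$ with $E(W\mid W\le M)\ge1-\epsilon$. Put $u_0=M^2/\epsilon$ and $D=\{i:W_i\le M\}$. Given $D$, the $W_i$ with $i\in D$ are independent and bounded. By monotone likelihood ratio, their conditional means are at least $1-\epsilon$. Hence
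\[
\sum_{i\in D}(W_i-1)\ge-\epsilon|D|-O_p(|D|^{1/2}).
\]
On $[0,1/2]$ we have $|\omega'|\le(d/2)e^{-d/4}\le1$. So, if $U\ge u_0$ and $i\in D$, then $\omega(W_i/U)$ is within $\epsilon/M$ of $\omega(0)$. It is also at least $1/2$. Lemma 1(a) and Chebyshev's inequality now show that, on $\{U\ge u_0\}$,
\begin{align*}
R_K-\nu_K&\ge Q-m+\sum_{i\in K\cap D}(W_i-1)\ge-2\epsilon|D|-O_p\{(m+|D|)^{1/2}\},\\
\nu_K&\ge m+|D|/2-O_p(|D|^{1/2}).
\end{align*}
These bounds are at least $-3\epsilon(m+|D|)-O_p(1)$ and $(m+|D|)/3-O_p(1)$, respectively. Therefore $R_K\ge(1-9\epsilon)\nu_K-O_p(1)$. On the same event $R_K\ge\{1+o_p(1)\}Nu_0$, and $N\to\infty$. So $S^2\ge1-9\epsilon-o_p(1)$ there. Since $\epsilon$ is arbitrary, (c) follows.

\sect{Proof of Theorem 1}
\underbar{Proof of part (a)} \ Write $F_*,H_*,L_*$ for the functions with subscript $d_\infty$, and $r(\eta,u)=u/\{\mu+\eta F_*(u)\}$. Since $L_*$ is bounded, $\Psi_\eta$ has a minimizer. We use two monotonicity properties.
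\begin{enumerate}
\item[(i)] By \eqref{facts}, $r(\eta,u)$ increases in $u$.
\item[(ii)] If $\eta'<\eta$, $u'$ minimizes $\Psi_{\eta'}$ and $u$ minimizes $\Psi_\eta$, then $u'\le u$. Indeed, adding the two optimality inequalities gives $(\eta-\eta')\{L_*(u)-L_*(u')\}\ge0$.
\end{enumerate}
A minimizer of $\Psi_\eta$ satisfies $u=\mu+\eta H_*(u)$. Also $H_*<F_*\le1$, because $W$ and $\omega_{d_\infty}(W/u)$ are negatively correlated. Hence $H_*(\mu)\le r(\eta,u)\le1$ at a minimizer, and the second inequality is strict when $\eta>0$. This shows that $0<s<1$.

Since $N\to\infty$, we have $m\to\infty$ and $\hmu\to\mu$ in probability. We may enlarge $\delta_n$ in Lemma 3(b) so that also $|\hmu-\mu|\le\delta_n$ with probability approaching 1.

{\sl Lower bound.} Fix $\epsilon>0$ and take $u_0$ from Lemma 3(c). With probability approaching 1, either $S^2\ge1-\epsilon$ or $\mu/2\le U\le u_0$. In the second case, \eqref{S} and Lemma 2(b) give
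\begin{equation}\label{lower}
S^2\ge\{1+o_p(1)\}\frac{U}{\mu+\min\{\eta(U),\kappa_n\}F(U)} .
\end{equation}
Consider any subsequence of realizations that satisfy \eqref{key}, $|\hmu-\mu|\le\delta_n$ and $\mu/2\le U\le u_0$. Taking $u'=2u_0$ in \eqref{key} shows that $\eta(U)$ is bounded. Let $(\eta,u)$ be a limit point of $(\eta(U),U)$. Passing to the limit in \eqref{key} shows that $u$ minimizes $\Psi_\eta$. The corresponding limit of the fraction in \eqref{lower} is $r(\min(\eta,\kappa),u)$.

If $\eta\le\kappa$, this is at least $s^2$ by definition. If $\eta>\kappa$, let $u'$ minimize $\Psi_\kappa$. Then (i) and (ii) give $r(\kappa,u)\ge r(\kappa,u')\ge s^2$. We conclude that $S^2\ge s^2-o_p(1)$ along every sequence of parameter values. By \eqref{transfer} and \eqref{Delta}, $\liminf c_n\ge2\Phi(zs)-1$.

{\sl Upper bound.} Choose a pair $(\eta,u)$ admitted in \eqref{s} with $\eta>0$ and $r(\eta,u)<s^2+\epsilon$. Then choose $\eta'\in(0,\eta)$ with $r(\eta',u)<s^2+\epsilon$. For large $n$ there is a set $J$ of $\lfloor\eta'N\rfloor$ optional indices. Put $\gamma_i=0$ for $i\in J$, and apply the lemmas to $I_J$, that is, with $J$ as the set of optional indices.

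Now $\bar F=\{\eta'+o(1)\}F$, and $\hPsi\to\Psi_{\eta'}$ in probability, uniformly on $[\mu/2,\infty)$. The function $\Psi_{\eta'}$ diverges at infinity and, by (ii), has no minimizer larger than $u$. So Lemma 1(b) gives $U\le u+o_p(1)$. By \eqref{S} and (i), $S^2\le r(\eta',u)+o_p(1)$. The reversed form of \eqref{transfer}, together with \eqref{restrict}, gives $\limsup c_n\le2\Phi\{z(s^2+\epsilon)^{1/2}\}-1$. Let $\epsilon\to0$.

\medskip

\noindent\underbar{Proof of part (b)} \ By Lemma 3(a), $U\to\infty$ in probability. So $S\ge1-o_p(1)$ by Lemma 3(c). The result follows from \eqref{transfer}, \eqref{Delta} and $c_n\le1-\alpha$.

\sect{Proof of Theorem 2}
Put $\eta_n=\min(\kappa_n,\ell_n)$, which is bounded away from 0. Define
\[
\widehat s=\hmu^{1/4}(f\eta_n)^{-1/2},\qquad r_n=\mu_n^{1/4}\eta_n^{-1/2}.
\]
The assertion is that $c_n=\{1+o(1)\}(2/\pi)^{1/2}zE\widehat s$. Note that $\widehat s/r_n=f^{-1/2}(Q/m)^{1/4}$ is uniformly integrable, with mean bounded away from 0. Also $r_n\to0$ and $\mu_n=o(r_n)$.

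{\sl Lower bound.} By Lemma 3(a), Lemma 2(b) and \eqref{facts},
\begin{equation}\label{inv}
S^{-2}\le\{1+o_p(1)\}\,f\min\{\eta(U),\kappa_n\}\,U^{-1/2}+o_p(\mu_n^{-1/2}).
\end{equation}
Take $u_0$ from Lemma 3(c) with $\epsilon=1/2$, and consider three ranges for $U$.
\begin{itemize}
\item If $U\le\mu_n^{1/2}$, use \eqref{key} with $u'=\ell_n$. Here $L(u')\ge1-1/\ell_n$, $L(U)\le C\mu_n^{1/4}$ and $\ln(1/U)\le\ell_n+O_p(1)$. So $\eta(U)\le\{1+o_p(1)\}\ell_n$. Since $U\ge\{1+o_p(1)\}\hmu$, \eqref{inv} gives $S^{-2}\le\{1+o_p(1)\}\widehat s^{\,-2}$.
\item If $\mu_n^{1/2}<U<u_0$, then \eqref{key} with $u'=2u_0$ gives $\eta(U)=O_p(\ell_n)$. By \eqref{inv}, $S^{-2}=o_p(\mu_n^{-1/2})=o_p(\widehat s^{\,-2})$.
\item If $U\ge u_0$, then $S^{-2}\le2$ outside an event of vanishing probability.
\end{itemize}
Thus $S\ge\{1+o_p(1)\}\widehat s$, and so $\Delta\ge\{1+o_p(1)\}z\widehat s$, along every sequence of parameter values. Since $\{2\Phi(x)-1\}/x\to(2/\pi)^{1/2}$ as $x\to0$, \eqref{Delta} and the uniform integrability of $\widehat s/r_n$ give the lower bound.

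{\sl Upper bound.} Fix $\epsilon\in(0,1)$ and put $\eta_n'=\min\{\kappa_n,(1-\epsilon)\ell_n\}$. Apply the lemmas to $I_J$, where $|J|=\lfloor\eta_n'N\rfloor$ and $\gamma_i=0$ for $i\in J$. Since $\kappa_n\le d$, we have
\[
\hL(u)\le\eta_n'(1+2/d)\le(1-\epsilon)\ell_n+2\qquad\text{for all }u .
\]
Put $u_1=e^4\mu_n^{\epsilon/2}$. By \eqref{facts}, $E\hL(u_1)\le C\ell_n\mu_n^{\epsilon/4}\to0$. Also $\text{var}\,\hL(u_1)\le3E\hL(u_1)/N$.

Let $\mathcal E$ be the event that the conclusion of Lemma 1(b) holds, $Q/m\le\mu_n^{-\epsilon/2}$ and $\hL(u_1)\le1$. Since $1/n\le1/N\le\mu_n$ and $Q/m$ has bounded moments, $P(\mathcal E^c)=O(\mu_n)$. On $\mathcal E$, comparing $\hPsi(U)$ with $\hPsi(\hmu)$ gives
\begin{equation}\label{boot}
\Lambda(U/\hmu)\le\hL(U)+n^{-1/2}.
\end{equation}
Hence $\ln(U/\hmu)\le(1-\epsilon)\ell_n+4$, so that $U\le u_1$. We may therefore replace $\hL(U)$ by $\hL(u_1)$ in \eqref{boot}. This shows that $U/\hmu\to1$ in probability, and that $U\le e^3\hmu$ on $\mathcal E$. By \eqref{S},
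\[
S^2=\{1+o_p(1)\}\,\hmu^{1/2}/(f\eta_n').
\]
In particular $\nu_K\ge Q/S^2\to\infty$ in probability. Hence $\Delta=\{1+o_p(1)\}z(\eta_n/\eta_n')^{1/2}\widehat s$.

It remains to justify taking expectations. On $\mathcal E$ we have $R_K\le2e^3Q$, $U\ge\hmu/2$ and $\hmu\le1$. When $U\ge\hmu/2$, Lemma 1(a) shows that the indices with $W_i\le\hmu/2$ belong to $K$ independently, each with probability at least $1/2$. Given $Q$, let $Y$ be binomial with $|J|$ trials and success probability $P(W\le\hmu/2\mid Q)/2$, where $W\sim\chi^2_1$ is independent of $Q$. For $\hmu\le1$ we obtain
\[
E\left(\frac{1\{U\ge\hmu/2\}}{1+|K|}\,\Big|\,Q\right)\le E\left(\frac1{1+Y}\,\Big|\,Q\right)\le\frac1{E(Y\mid Q)}\le\frac{C}{|J|\,\hmu^{1/2}} .
\]
Consequently $E(S^21_{\mathcal E})\le CE(\hmu^{1/2})/\eta_n'\le Cr_n^2$. Since $P(\mathcal E^c)=o(r_n)$, the sequence $\min(S,1)/r_n$ is uniformly integrable. By \eqref{dom}, so is $\{2\Phi(\Delta)-1\}/r_n$. Therefore
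\[
P(\theta\in I_J)=\{1+o(1)\}\,(2/\pi)^{1/2}z\,(\eta_n/\eta_n')^{1/2}E\widehat s .
\]
Now use \eqref{restrict} and $\eta_n'\ge(1-\epsilon)\eta_n$, and let $\epsilon\to0$.

If $d_\infty<\infty$ then $\kappa_n$ is bounded. For large $n$ we then have $\eta_n'=\eta_n=\kappa_n$ and $I_J=I$, which proves the last assertion.

\sect{Proof of Theorem 3}
Here $\kappa_n=d+o(1)$, and the $W_i$ are independent $\chi^2_1$ variables. Their empirical cdf is uniformly within $O_p(n^{-1/2})$ of the $\chi^2_1$ cdf. Since $\psi$ is monotone and bounded by 3, $\sup_u|\hL(u)-dL(u)|=o_p(1)$. Thus, uniformly in $u$,
\[
\Theta(u):=\hPsi(u)+d-\ln d-1=\ln(u/d)+\hmu/u+d\{1-L(u)\}-1+o_p(1).
\]
The difference $\psi(x)-(1-x)$ is nonnegative. It is at most $(2/d)e^{-d/4}$ for $x\le1/2$, and at most $x+2$ for all $x$. It follows that $L(u)=1-1/u+o(1/d)$, uniformly in $u\ge d^{1/2}$. Using also \eqref{facts} and the monotonicity of $L$, we obtain, uniformly in each range,
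\begin{align*}
\Theta(u)&=\Lambda(u/\hmu)+\ln Q+b+o_p(1) &&\text{for } u\le d^{-3},\\
\Theta(u)&\ge d^{1/2}-4\ln d-1+o_p(1) &&\text{for } d^{-3}<u<d^{1/2},\\
\Theta(u)&=\Lambda(u/d)+o_p(1) &&\text{for } u\ge d^{1/2}.
\end{align*}
The distribution of $Q$ is continuous and does not depend on $n$, and $P(\hmu\le d^{-3})\to1$. So Lemma 1(b) shows that, in probability, $U/\hmu\to1$ on $\{Q<e^{-b}\}$ and $U/d\to1$ on $\{Q>e^{-b}\}$.

Now apply \eqref{S} with $\bar F=\kappa_nF$. On the first event $S\to0$. On the second, $S\to1$ and $\nu_K\to\infty$. By \eqref{dom} and \eqref{transfer}, applied on these events, $\Delta-z\,1\{Q>e^{-b}\}\to0$ in probability. The result follows from \eqref{Delta}.

\sect{Proof of Theorem 4}
Formula \eqref{Delta} holds for the weights \eqref{aicc} as well. Let $D=\{i:W_i\le1\}$. By monotone likelihood ratio, $E(W_i^{-1/4}\mid W_i\le1)\le E(W^{-1/4}\mid W\le1)\le3$. Also $E(m/Q)\le3$. By Markov's inequality, the event
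\[
\sum_{i\in D}W_i^{-1/4}\le12|D|,\qquad 1/16\le Q/m\le16
\]
has probability at least $1/2$. Suppose that it occurs.

For a model $K$, put $x=\nu_D/\nu_K$. Now $S_K^2$ is the average of $m$ copies of $Q/m$ and the $W_i$ with $i\in K$. By Jensen's inequality,
\[
S_K^{-1/2}\le(2m+12|D|+|K|)/\nu_K\le1+12x .
\]
Since $S_D^2\le16$, it follows that $R_D/R_K\le16x(1+12x)^4$. If $x\ge1$ then, because $\nu_D\le n-1$,
\[
\frac{n-1}{\nu_K-2}-\frac{n-1}{\nu_D-2}\ge\frac{n-1}{\nu_K}-\frac{n-1}{\nu_D}\ge x-1 .
\]
For such $K$ we therefore have $w_K\le w_K/w_D\le\{4x^{1/2}(1+12x)^2e^{1-x}\}^n$.

Choose $x_0\ge1$ so that the expression in braces is at most $(1-\alpha)/4$ for all $x\ge x_0$. There are at most $2^n$ models, so those with $x\ge x_0$ have total weight at most $(1-\alpha)/2$. The others have $S_K\ge s_0=(1+12x_0)^{-2}$. By \eqref{Delta}, $\Phi(-\Delta/s_0)\le\alpha/(1+\alpha)<1/2$. Thus, with probability at least $1/2$, $\Delta$ is bounded below by a positive constant depending only on $\alpha$. The second formula in \eqref{Delta} completes the proof.

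\sect{Proof of Theorem 5}
Put $k_0=\lceil N/\ell_n\rceil$ and $j=\lceil m\ell_n^2\rceil$. Then $j\to\infty$, $dk_0=o(n)$ and $j/k_0=\{1+o(1)\}\mu_n\ell_n^3\to0$. Let $\boldsymbol\Pi_K$ be the projection onto the residual space of model $K$.

\medskip

\noindent\underbar{Proof of part (a)} \ We work with $I_J$, for the set $J$ in Condition C. By \eqref{restrict}, $c_n$ is at most any average of coverage probabilities of $I_J$. Let the $\gamma_i$, for $i\in J$, be independent $N(0,1)$ variables, independent of the errors. Set all other coefficients to zero, so that $\theta=0$.

{\sl Step 1: $R_K/Q\to1$ and $S\to0$ in probability.} Comparison with the full model shows that the models with $R_K>(1+\epsilon)Q$ have total weight at most $2^{k_0}e^{dk_0/2}(1+\epsilon)^{-n/2}$. This converges to 0, which proves the first claim.

Write $Z_i=\gamma_i+\xi_i$, where each $\xi_i$ is $N(0,1)$. With probability at least $1-2/M^2$, at least half of the $i\in J$ have $|\xi_i|\le M$. Given the $\xi_i$, the corresponding $Z_i$ are independent, with densities at least $\phi(M+1)$ on $[-1,1]$. Let $K_0$ index the $j$ smallest of the $|Z_i|$, $i\in J$. By Chebyshev's inequality,
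\[
\max_{i\in K_0}|Z_i|=O_p(j/k_0)=O_p(\mu_n\ell_n^3).
\]
The difference $R_{K_0}-Q$ is the quadratic form in $(Z_i:i\in K_0)$ given by the inverse of the corresponding correlation matrix of the $\widehat\beta_i$. By Condition C, it is $O_p(j\mu_n/\ell_n)$. Hence $n\ln(R_{K_0}/Q)=O_p(dj/\ell_n)$, and $w_{K_0}/w_\varnothing\ge e^{dj/4}$ with probability approaching 1.

Fix an integer $M\ge1$. For large $n$, at most $(ek_0/m)^{Mm}\le e^{Mm\ell_n}$ models have $|K|\le Mm$. Each of them has $w_K/w_\varnothing\le e^{dMm/2}$. With probability approaching 1, their total weight is therefore at most
\[
\exp\big(Mm\ell_n+dMm/2-dm\ell_n^2/4\big)\to0 .
\]
So $|K|/m\to\infty$, and hence $S\to0$, in probability.

We can now choose $\delta_n\to0$ so that $P(\by\in\mathcal G)\to1$, where $\mathcal G$ is defined as follows. Call a model {\sl good} if $S_K\le\delta_n$ and $R_K\le(1+\delta_n)Q$. Then $\mathcal G$ is the set of data vectors for which the good models have total weight at least $1-\delta_n$.

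{\sl Step 2: short intervals seldom cover.} Let $\be=\bX(\bX^\top\bX)^{-1}\ba$, a unit vector, and put $\by_t=\by+t\be$ for $0\le t\le1$. This is an observation from the regression with parameter $\bbeta+t(\bX^\top\bX)^{-1}\ba$, for which $\theta=t$. Let $P_t$ be its distribution. Then
\begin{equation}\label{avg}
c_n\le\int_0^1P_t(t\in I_J)\,dt .
\end{equation}
Given $\bbeta$, the likelihood ratio of $\by_t$ with respect to $\by$ has second moment $\exp(t^2)\le3$. By the Cauchy--Schwarz inequality, $P_t(A)\le\{3P_0(A)\}^{1/2}$ for every event $A$. In particular, $\sup_tP_t(\mathcal G^c)\to0$. Fix $\epsilon\in(0,1)$ and write $|I_J|$ for the length of $I_J$. By Jensen's inequality and Fubini's theorem,
\[
\int_0^1P_t(t\in I_J,\ |I_J|\le\epsilon)\,dt
\le\left\{3\int_0^1P_0(t\in I_J,\ |I_J|\le\epsilon)\,dt\right\}^{1/2}\le(3\epsilon)^{1/2}.
\]

{\sl Step 3: long intervals seldom cover.} We adapt the familiar identity that expresses the derivative of a posterior mean as a posterior variance. Fix $\by$ with $|\be^\top\by|\le M$, and regard every statistic, evaluated at $\by_t$, as a function of $t$. Then $Q$ is constant. Put
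\[
D_K=\hth-\hth_K=\be^\top\boldsymbol\Pi_K\by_t,\qquad g_K=QD_K/R_K .
\]
We have $R_K'=2D_K$ and $0\le D_K'\le1$, so that $g_K'=Q(D_K'/R_K-2D_K^2/R_K^2)\le1$. The derivative of $\ln R_K^{-n/2}$ is $-(n/Q)g_K$. It follows that
\[
\frac{d}{dt}\sum_Kw_K\tanh g_K\le1-\frac nQ\,V(t),
\]
where
\[
V(t)=\frac12\sum_{K_1,K_2}w_{K_1}w_{K_2}(g_{K_1}-g_{K_2})(\tanh g_{K_1}-\tanh g_{K_2}).
\]
Every term of $V(t)$ is nonnegative. Since $|\tanh|\le1$, integration gives
\begin{equation}\label{V}
\int_0^1V(t)\,dt\le3Q/n .
\end{equation}

Suppose that, for some $t$, we have $\by_t\in\mathcal G$, $t\in I_J$ and $|I_J|>\epsilon$. Then $I_J$ contains an interval $[x,x+\epsilon]$ with $|x|\le1$. So $1-h(x)\ge\alpha/2$ and $h(x+\epsilon)\ge\alpha/2$. Since $v(K)\le1$, the good models with $\hth_K>x+\epsilon/3$ contribute at most $3\delta_n/\epsilon$ to $1-h(x)$. For large $n$, the good models with $\hth_K\le x+\epsilon/3$ therefore have total weight at least $\alpha/4$. In the same way, so do the good models with $\hth_K\ge x+2\epsilon/3$.

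The values of $D_K$ in these two groups lie on opposite sides of an interval of length $\epsilon/3$ contained in $[-M-3,M+3]$. For a good model, $1-\delta_n\le Q/R_K\le1$. So, for large $n$, the values of $g_K$ in the two groups lie on opposite sides of a subinterval of length $\epsilon/4$. Hence $V(t)\ge v_0$, where $v_0>0$ depends only on $\alpha$, $\epsilon$ and $M$. By \eqref{V}, the set of such $t$ has Lebesgue measure at most $3Q/(nv_0)$. The expectation of this bound is at most $3\mu_n/v_0$, which converges to 0.

Finally, $\be^\top\by\sim N(0,1)$. Combining Steps 2 and 3 with \eqref{avg} gives $\limsup c_n\le(3\epsilon)^{1/2}+2\Phi(-M)$. Let $\epsilon\to0$ and $M\to\infty$.

\medskip

\noindent\underbar{Proof of part (b)} \ By Assumption B, for large $n$ we can fix a set $J_0$ of $2k_0$ optional indices. Let $v_i$ be the $i$th diagonal element of $(\bX^\top\bX)^{-1}$. For optional $i$ we have $1/v_i\sim\chi^2_{m+1}$, so $P(v_i>\ell_n/m)\to0$. By Markov's inequality, with probability approaching 1 there is a set $J\subseteq J_0$ of size $k_0$ on which $v_i\le\ell_n/m$.

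Fix $K\subseteq J_0$ with $|K|=j$, and let $\bX_K$ consist of the columns indexed by $K$. The inverse of the $K\times K$ block of $(\bX^\top\bX)^{-1}$ is $\bX_K^\top\boldsymbol\Pi_K\bX_K$. This is distributed as $\boldsymbol\Gamma^\top\boldsymbol\Gamma$, where $\boldsymbol\Gamma$ is an $(m+j)\times j$ matrix of independent $N(0,1)$ variables. For $x>0$, the largest singular value of $\boldsymbol\Gamma$ exceeds $(m+j)^{1/2}+j^{1/2}+x$ with probability at most $e^{-x^2/2}$ (Davidson \& Szarek, 2001, Theorem II.13).

For large $n$ there are at most $(2ek_0/j)^j\le e^{j\ell_n}$ such sets $K$. Take $x^2=4j\ell_n$. With probability approaching 1, all of the matrices $\bX_K^\top\boldsymbol\Pi_K\bX_K$ then have largest eigenvalue at most $5j\ell_n$. For $K\subseteq J$, the correlation matrix in Condition C consequently has smallest eigenvalue at least
\[
m/(5j\ell_n^2)\ge1/(10\ell_n^4),
\]
which exceeds $\mu_n\ell_n^7$ for large $n$. Thus Condition C holds with probability approaching 1. Part (a) applies to every sequence of designs satisfying this condition, so the convergence there is uniform over such designs. Hence $c_n\to0$ in probability.

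\end{document}
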